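# Finite Convergence of DC Algorithms Characterizes Generalized Polyhedral Convex Functions on Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DC algorithm (DCA) is known to converge finitely when one of the two convex components of the objective is generalized polyhedral, whatever the other may be. We prove the converse. A proper lower semicontinuous convex function on a Banach space is generalized polyhedral if and only if, for every choice of the other component, the objective is eventually constant along every DCA sequence. The function may be used as either component. On any locally convex Hausdorff space, no fixed rule for selecting subgradients can replace polyhedrality, provided that the function to which the rule is applied has a generalized polyhedral domain and the rule is defined on all of it. If the second component is real-valued and continuous and DCA never makes more than $N$ descent steps, then that component has at most $2^{(N+1)(N+2)/2}$ affine pieces. No polynomial bound holds. Finally, under a finiteness assumption, we determine the semialgebraic pairs on $\mathbb R^n$ whose finite convergence survives translations, linear perturbations and rescalings.

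**Mathematics Subject Classification.** 90C26, 90C48, 52A07, 49J53.

**Key Words.** DC optimization, DCA scheme, finite convergence, generalized polyhedral convex function, subgradient selection, converse theorem.

## 1 Introduction

A *generalized polyhedral convex set* is the intersection of a closed affine subspace with finitely many closed half-spaces [3]. A function whose epigraph is such a set is called *generalized polyhedral convex*. Representation formulas and calculus rules for these objects on locally convex spaces were developed in [13, 14, 15].

Polyhedrality has a special place in the minimization of differences of convex functions. Pham Dinh and Le Thi [16] proved that DCA converges finitely in $\mathbb R^n$ if one of the two components is polyhedral. Many applications of this fact are surveyed in [12]. Huong, Huyen and Yen [8, Theorems 5.4 and 5.5] carried it over to locally convex spaces: if one component is generalized polyhedral convex and subgradients are suitably selected, then DCA sequences are eventually periodic. In these theorems the other component is arbitrary. Without polyhedrality, one has worst-case rates for whole classes of problems; see, e.g., [1, 6].

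This leads to the question studied here. *Which convex functions force DCA to converge finitely, regardless of the other component?* We know of no earlier answer, even in $\mathbb R^n$. The question does not reduce directly to finite-dimensional sections. For instance, the norm of $c_0$ is polyhedral on every finite-dimensional subspace [10], but it is not generalized polyhedral convex.

Our main result, Theorem 5.2, states that on a Banach space the answer is exactly the class of generalized polyhedral convex functions, when all choices of subgradients are allowed. Every other function $\varphi$ has a partner, uniformly as close to $\varphi$ as we wish, for which some DCA sequence lowers the objective at every step. The partner is constructed for this purpose, and the sequence need not be bounded.

Three further results complete the picture.

- Theorem 5.3 is a converse of the theorems of [8] on arbitrary locally convex spaces. It applies to any prescribed subgradient rule, if the relevant domain is generalized polyhedral and the rule is defined on all of it. Example 5.5 shows that the assumption on the domain is needed.
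- Theorem 5.6 bounds the number of affine pieces of a continuous real-valued second component in terms of the worst-case number of descent steps, independently of the space.
- Theorem 5.8 treats a fixed semialgebraic pair in $\mathbb R^n$, when the second component and the conjugate of the first are real-valued. It identifies a family of finitely convergent programs whose two extreme cases are the polyhedral ones.

Our partners are suprema of affine functions, as in Rockafellar's integration of cyclically monotone relations [17, Section 24]. Convex interpolation was used for the worst-case analysis of DCA in [1]. Here one component is prescribed, and the main work is to find a suitable infinite sequence in the graph of its subdifferential.

Section 2 collects notation and known results. Section 3 introduces descending chains, which produce nonterminating DCA sequences. Section 4 shows that functions without such chains are generalized polyhedral convex. The theorems on DCA are in Section 5, and Section 6 concludes.

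## 2 Preliminaries

Unless otherwise stated, $X$ is a real locally convex Hausdorff space and its dual $X^*$ carries the weak$^*$ topology. We write $\Gamma_0(X)$ for the set of proper lower semicontinuous convex functions on $X$, and we put $(+\infty)-(+\infty)=+\infty$.

### 2.1 Generalized polyhedral convex functions

We use three facts from [14, Theorems 3.2, 4.12 and 4.14].

- A proper function is generalized polyhedral convex if and only if its domain is a generalized polyhedral convex set on which it is a maximum of finitely many continuous affine functions.
- The conjugate of such a function is generalized polyhedral convex.
- Its subdifferential mapping takes only finitely many different sets as values.

In particular, $\varphi\in\Gamma_0(X)$ is generalized polyhedral convex if and only if $\varphi^*$ is.

### 2.2 DCA schemes

Consider the minimization of $g-h$ over a closed convex set $C$, where $g,h\in\Gamma_0(X)$ and $C\cap\operatorname{dom}g\ne\emptyset$. With $G=g+\delta_C$, it becomes
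$$\text{Minimize } f(x):=G(x)-h(x),\quad x\in X.$$
A *DCA sequence* for $(G,h)$ is an infinite sequence $(x^k,\xi^k)$ with $x^0\in\operatorname{dom}G$ and
$$\xi^k\in\partial h(x^k),\qquad x^{k+1}\in\partial G^*(\xi^k).$$
As in [8], *DCA scheme 1* fixes selections $H$ of $\partial h$ and $K$ of $\partial G^*$, and takes $\xi^k=H(x^k)$, $x^{k+1}=K(\xi^k)$.

Put $\Phi(x,\xi)=G(x)+h^*(\xi)-\langle\xi,x\rangle$. For $x\in\operatorname{dom}G\cap\operatorname{dom}h$ one has $\Phi(x,\xi)\ge f(x)$, with equality exactly when $\xi\in\partial h(x)$. For $\xi\in\operatorname{dom}h^*$, the minimizers of $\Phi(\cdot,\xi)$ form the set $\partial G^*(\xi)$. Hence
$$f(x^k)=\Phi(x^k,\xi^k)\ge\Phi(x^{k+1},\xi^k)\ge f(x^{k+1}).\tag{2.1}$$
We call $k$ a *descent step* if $f(x^{k+1})<f(x^k)$. A DCA sequence *converges finitely* if it has finitely many descent steps. By (2.1), every eventually periodic DCA sequence converges finitely.

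### 2.3 Three classical theorems

**Theorem 2.1** (Brøndsted and Rockafellar [5]). *Let $X$ be a Banach space, $\varphi\in\Gamma_0(X)$ and $\eta>0$. If $\varphi(x)+\varphi^*(\xi)-\langle\xi,x\rangle\le\eta^2$, then there are $x'$ and $\xi'\in\partial\varphi(x')$ with $\|x'-x\|\le\eta$ and $\|\xi'-\xi\|\le\eta$.*

**Theorem 2.2** (Klee [9, Section 4]). *Let $E\subset\mathbb R^n$, $n\ge2$, be closed and convex, and let $p\in\operatorname{int}E$. If the intersection of $E$ with every plane through $p$ is polyhedral, then $E$ is polyhedral.*

**Theorem 2.3** (Klee [11]; see [7, Section 11.4]). *Deleting $s$ vertices from the graph of a polytope leaves at most $2^s$ connected components.*

Klee's bound is the larger of $2$ and the maximal number of facets of a polytope with $s$ vertices. The weaker form above is enough for us.

## 3 Descending Chains

To treat both components at once, let $(V,W)$ be either $(X,X^*)$ or $(X^*,X)$. Topological terms in $V$ refer to $\sigma(V,W)$ unless a norm is mentioned. Fix $\varphi\in\Gamma_0(V)$ and put $\Omega=\operatorname{dom}\varphi$. Recall that $\varphi$ is continuous on every closed segment contained in $\Omega$.

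A *contact* is a pair $(v,w)\in V\times W$ with $w\in\partial\varphi(v)$. Its *minorant* and its *gap function* are
$$\ell(u)=\varphi(v)+\langle w,u-v\rangle,\qquad \lambda=\varphi-\ell .$$
The function $\lambda$ is convex and nonnegative, and $\lambda(v)=0$. For contacts $(v_k,w_k)$ we write $\ell_k$ and $\lambda_k$.

**Definition 3.1.** A sequence of contacts $(v_k,w_k)$, $k\ge0$, is a *descending chain*, or simply a *chain*, if there are numbers $\alpha_k>0$ such that
$$\lambda_k(v_{k+1})+\alpha_{k+1}<\alpha_k\le\lambda_k(v_l)\qquad(k\ge0,\ l\ge k+2).\tag{3.1}$$
Given a sequence $(z_i)$ in $W$, the chain is called *tame* if
$$\sup_l\frac{|\langle z_i,v_l\rangle|}{1+\lambda_k(v_l)}<\infty\qquad\text{for all } i,k.$$

Thus $v_{k+1}$ lies in the set $\{\lambda_k<\alpha_k\}$, and no later point returns to it. Tameness will only be used to make the choices in DCA unique.

**Lemma 3.2.** *Let $(v_k,w_k)$ be a chain and $\varepsilon>0$. After deleting finitely many initial terms, one can find $\psi\in\Gamma_0(V)$ with $\varphi\le\psi\le\varphi+\varepsilon$ such that $w_k\in\partial\psi(v_{k+1})$ for all $k$, and such that both sequences*
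$$\psi(v_{k+1})-\varphi(v_{k+1}),\qquad \varphi^*(w_k)-\psi^*(w_k)$$
*are strictly decreasing. If the chain is tame and the $z_i$ separate the points of $V$, then the bound $\psi\le\varphi+\varepsilon$ can be replaced by the property $\partial\psi^*(w_k)=\{v_{k+1}\}$ for all $k$.*

*Proof.* The $\alpha_k$ decrease strictly, and (3.1) remains true if their limit is subtracted from each of them. Deleting initial terms, we may therefore assume $\alpha_0\le\varepsilon$. Lowering each $\alpha_k$ slightly, we may also assume
$$\alpha_k<\inf_{l\ge k+2}\lambda_k(v_l).\tag{3.2}$$
Define
$$\psi=\max\Big\{\varphi,\ \sup_j(\ell_j+\alpha_j)\Big\}.\tag{3.3}$$
Then $\varphi\le\psi\le\varphi+\varepsilon$. The number $\alpha_j-\lambda_j(v_{k+1})$ is nonpositive for $j<k$, larger than $\alpha_{k+1}$ for $j=k$, and at most $\alpha_{k+1}$ for $j>k$. So $\psi(v_{k+1})=\ell_k(v_{k+1})+\alpha_k$. It follows that $w_k\in\partial\psi(v_{k+1})$ and
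$$\alpha_{k+1}<\psi(v_{k+1})-\varphi(v_{k+1})\le\alpha_k,\qquad \varphi^*(w_k)-\psi^*(w_k)=\alpha_k .\tag{3.4}$$
This proves the first assertion.

For the second, let $\tilde\psi$ be the supremum of all continuous affine functions that are at most $\psi(v_l)$ at $v_l$ for every $l\ge1$. Then $\tilde\psi\ge\psi$, with equality at these points. Hence $w_k\in\partial\tilde\psi(v_{k+1})$, and (3.4) holds for $\tilde\psi$.

Fix $k$ and put $e_l=\psi(v_l)-\ell_k(v_l)-\alpha_k$. For $1\le l\le k$, (3.4) gives $e_l>0$. For $l\ge k+2$, (3.2) gives $e_l\ge c(1+\lambda_k(v_l))$ with some $c>0$. By tameness, for each $i$ there is $\eta>0$ such that $e_l\ge\eta|\langle z_i,v_l-v_{k+1}\rangle|$ for all $l\ge1$. Therefore
$$\tilde\psi\ge\ell_k+\alpha_k+\eta\,|\langle z_i,\cdot-v_{k+1}\rangle| .$$
Since the $z_i$ separate points, $v_{k+1}$ is the only minimizer of $\tilde\psi-\ell_k$. $\square$

The next two lemmas produce chains.

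**Lemma 3.3.** *Let $(v_i,w_i)$ be contacts. Suppose that there are bounded strictly increasing real sequences $(m_i)$ and $(t_i)$ such that*
$$\langle w_j-w_i,v_l-v_k\rangle=(m_j-m_i)(t_l-t_k)\quad\text{for all } i,j,k,l.$$
*Then some subsequence is a chain.*

*Proof.* Put $a_k=\lim_i m_i-m_k$ and $b_k=\lim_i t_i-t_k$. Pass to a subsequence with $a_{k+1}\le a_k/3$ and $b_{k+1}\le b_k/3$. Direct computation gives
$$\lambda_i(v_l)=\lambda_i(v_j)+\lambda_j(v_l)+(m_j-m_i)(t_l-t_j).$$
Hence $\lambda_k(v_l)$ increases with $l>k$. Taking $l=i$ in the identity shows that $\lambda_i(v_j)\le a_ib_i$ for $j>i$. With $\alpha_k=\lambda_k(v_{k+2})$ we obtain
$$\alpha_k-\lambda_k(v_{k+1})\ge(a_k-a_{k+1})(b_{k+1}-b_{k+2})\ge\tfrac43a_{k+1}b_{k+1}>\alpha_{k+1}.$$
So (3.1) holds. $\square$

**Lemma 3.4.** *Let $[p_k,p_{k+1}]$, $k\ge0$, be nondegenerate segments in $\Omega$ on each of which $\varphi$ is affine. Suppose that at every point of $(p_k,p_{k+1})$ a contact is given whose gap function has a positive infimum on $\bigcup_{l\ge k+2}[p_l,p_{l+1}]$. Then some of the given contacts form a chain with $v_k\in(p_k,p_{k+1})$.*

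*Proof.* Take any $v_0\in(p_0,p_1)$. Given $v_k$, choose $\alpha_k>0$ below the infimum in the statement and, if $k\ge1$, below $\alpha_{k-1}-\lambda_{k-1}(v_k)$. On $[p_k,p_{k+1}]$ the function $\lambda_k$ is affine and nonnegative, and it vanishes at an interior point. Hence $\lambda_k(p_{k+1})=0$. So we can choose $v_{k+1}\in(p_{k+1},p_{k+2})$ with $\lambda_k(v_{k+1})<\alpha_k$. $\square$

A subgradient along a line need not extend to a contact, but in a Banach space it extends approximately. For $V=X$ this belongs to Thibault's sequential calculus [18]. The proof below uses Borwein's renorming device [4] and covers $V=X^*$ as well.

**Lemma 3.5.** *Let $X$ be a Banach space, $v\in\Omega$ and $d\in V$. Let $m$ be a subgradient at $0$ of $s\mapsto\varphi(v+sd)$. Then there are contacts $(v',w')$ for which the four numbers*
$$\|v'-v\|,\quad |\varphi(v')-\varphi(v)|,\quad |\langle w',v'-v\rangle|,\quad |\langle w',d\rangle-m|$$
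*are simultaneously as small as we wish.*

*Proof.* We may assume $v=0$ and $\varphi(0)=0$. For $\eta>0$, separate the compact segment $\{(sd,ms-\eta^2)\mid |s|\le1\}$ strictly from $\operatorname{epi}\varphi$. The separating hyperplane is not vertical, because it separates $(0,-\eta^2)$ from $(0,0)$. This gives $\bar w\in W$ with
$$0\le\varphi^*(\bar w)<\eta^2-|\langle\bar w,d\rangle-m|.$$
Equip $V$ with the equivalent norm $\|u\|+|\langle\bar w,u\rangle|$, and $W$ with the norm whose unit ball is $B_W+[-1,1]\bar w$. For either choice of $(V,W)$, the new norm of $X^*$ is dual to the new norm of $X$. Theorem 2.1, applied to $\varphi$ or to $\varphi^*$, yields a contact with
$$\|v'\|+|\langle\bar w,v'\rangle|\le\eta,\qquad w'-\bar w\in\eta\big(B_W+[-1,1]\bar w\big).$$
Consequently $|\langle w',v'\rangle|\le\eta+\eta^2$ and $|\langle w'-\bar w,d\rangle|\le\eta(\|d\|+|m|+\eta^2)$. Also $\langle\bar w,v'\rangle-\eta^2\le\varphi(v')\le\langle w',v'\rangle$. Let $\eta\to0$. $\square$

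## 4 Functions without Descending Chains

We work in one of two settings.

- **(I)** $X$ is a Banach space. Every contact is called *admissible*, and all $z_i$ are zero, so every chain is tame.
- **(II)** $X$ is arbitrary, $\Omega$ is generalized polyhedral convex, and a selection of $\partial\varphi$ is given on all of $\Omega$. The *admissible* contacts are those in its graph. The sequence $(z_i)$ is arbitrary.

**Theorem 4.1.** *In either setting, if there is no tame chain of admissible contacts, then $\varphi$ is generalized polyhedral convex.*

For the rest of this section we assume that there is no such chain. The first lemma reduces the problem to finite dimensions.

**Lemma 4.2.** *There are a closed affine subspace $A\supset\Omega$, an open convex set $O$ meeting $A$, and a continuous affine function $\ell$ such that $\varphi=\ell$ on $O\cap A$.*

*Proof.* We begin with a weaker statement.

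CLAIM 1. *There are an open convex set $O$ meeting $\Omega$ and a continuous affine function $\ell\le\varphi$ such that $\varphi=\ell$ on $O\cap\Omega$.*

Suppose not. We construct admissible contacts $(v_k,w_k)$, numbers $\alpha_k>0$, decreasing open convex sets $O_k$, and segments $[a_k,b_k]\subset O_k\cap\Omega$ such that
$$\lambda_j>\alpha_j\ \text{ on }[a_k,b_k]\quad(j<k),\qquad \lambda_k(a_k)<\alpha_k<\lambda_k(b_k).\tag{4.1}$$
Take $O_0=V$ and any admissible contact $(v_0,w_0)$; in setting (I) one exists by Theorem 2.1. Since the claim fails, $\lambda_0(b_0)>0$ for some $b_0\in\Omega$. Put $a_0=v_0$ and $\alpha_0=\lambda_0(b_0)/2$.

Assume that stage $k$ is complete. Write $u(s)=a_k+s(b_k-a_k)$ and $\theta(s)=\varphi(u(s))$. By convexity there are $\bar s\in(0,1)$ and $\kappa>0$ such that
$$\alpha_k-\lambda_k(u(s))\ge\kappa(\bar s-s)\ \text{ on }[0,\bar s],\qquad \lambda_k(u(s))>\alpha_k\ \text{ on }(\bar s,1].$$
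The left derivative $\theta'_-$ is left continuous. So, uniformly in $m\in\partial\theta(s)$,
$$\theta(\bar s)-\theta(s)-m(\bar s-s)\le\big(\theta'_-(\bar s)-\theta'_-(s)\big)(\bar s-s)=o(\bar s-s)\quad\text{as } s\uparrow\bar s .$$
Fix $s\in(0,\bar s)$ for which this bound is less than $\kappa(\bar s-s)$.

In setting (II), let $(v_{k+1},w_{k+1})$ be the admissible contact at $u(s)$. In setting (I), obtain it from Lemma 3.5 with $v=u(s)$, $d=b_k-a_k$, any $m\in\partial\theta(s)$, and sufficiently small errors. In both cases $v_{k+1}\in O_k$, $\lambda_j(v_{k+1})>\alpha_j$ for $j<k$, and
$$\lambda_{k+1}(u(\bar s))<\delta:=\alpha_k-\lambda_k(v_{k+1}).$$
Let $c=u(s')$ with $s'$ slightly larger than $\bar s$. Then $\lambda_{k+1}(c)<\delta$, and $\lambda_j(c)>\alpha_j$ for all $j\le k$. Put
$$O_{k+1}=\{u\in O_k\mid |\langle z_k,u-c\rangle|<1\}.$$

We need a segment in $O_{k+1}\cap\Omega$, starting at $c$, on which $\lambda_j>\alpha_j$ for all $j\le k$ and $\lambda_{k+1}$ is not constant.

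- If $\lambda_{k+1}(c)>0$, a short segment from $c$ towards $v_{k+1}$ will do.
- If $\lambda_{k+1}(c)=0$, then $c$ lies in the open convex set
$$O=\{u\in O_{k+1}\mid \ell_{k+1}(u)-\ell_j(u)>\alpha_j\ \text{ for all } j\le k\},$$
on which $\lambda_j>\alpha_j$ for $j\le k$. Since the claim fails, $\lambda_{k+1}$ is positive at some point of $O\cap\Omega$. Join $c$ to that point.

The values of $\lambda_{k+1}$ on the segment fill a nondegenerate interval containing $\lambda_{k+1}(c)$. Choose $\alpha_{k+1}<\delta$ in the interior of this interval. A suitable subsegment then satisfies (4.1) at stage $k+1$.

The resulting contacts satisfy (3.1). They form a tame chain, because $z_i$ is bounded on $O_{i+1}$. This contradiction proves Claim 1.

In setting (II), write $\Omega$ as a closed affine subspace $A$ cut by finitely many inequalities, none of which is an equality on all of $\Omega$. Some point of $\Omega$ satisfies all of them strictly. Moving slightly towards it from a point of $O\cap\Omega$, we find such a point in $O$. The lemma follows by intersecting $O$ with the corresponding open half-spaces.

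In setting (I), let $A$ be the closed affine hull of $\Omega$. Subtracting $\ell$, we may assume $\varphi\ge0$ and $\varphi=0$ on $O\cap\Omega$. Suppose that the lemma fails.

CLAIM 2. *Every open convex set $Q\subset O$ meeting $\Omega$ contains the point $v$ of a contact $(v,w)$ such that $w$ is not constant on $\Omega$.*

Take $c\in Q\cap\Omega$. As the lemma fails, there is $u\in(Q\cap A)\setminus\Omega$. The set $[c,u]\cap\Omega$ is the zero set of $\varphi$ on $[c,u]$, so it is a closed segment $[c,e]$ with $e\ne u$. The function $s\mapsto\varphi(e+s(u-c))$ is nonnegative, vanishes at $0$, and is infinite for $s>0$. Hence $1$ is a subgradient of it at $0$. Lemma 3.5 gives a contact with $v\in Q$ and $\langle w,u-c\rangle>0$. Then $w$ is not constant on $A$, and so not on $\Omega$. This proves Claim 2.

For such a contact, put $\nu=\langle w,v-\cdot\rangle$. Since $0\in\partial\varphi(v)$, the pair $(v,\varepsilon w)$ is a contact for each $\varepsilon\in(0,1]$, and its gap function equals $\varepsilon\nu$ on $O\cap\Omega$. By convexity of $\Omega$, the affine function $\nu$ is not constant on any nonempty relatively open subset of $\Omega$.

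Start with $Q_0=O$ and a contact $(v_0,w_0)$ from Claim 2. Suppose that $(v_k,w_k)$ and an open convex set $Q_k\subset O$ meeting $\Omega$ are given. Choose $\tau_k$ in the interior of the interval $\nu_k(Q_k\cap\Omega)$, so that $\tau_k>0$. Choose $\varepsilon_k\in(0,1]$ such that, if $k\ge1$,
$$\varepsilon_k\tau_k<\varepsilon_{k-1}\big(\tau_{k-1}-\nu_{k-1}(v_k)\big).$$
Obtain $(v_{k+1},w_{k+1})$ by applying Claim 2 to $Q_k\cap\{\nu_k<\tau_k\}$, and put $Q_{k+1}=Q_k\cap\{\nu_k>\tau_k\}$. Then $v_l\in Q_{k+1}$ for $l\ge k+2$. So the contacts $(v_k,\varepsilon_kw_k)$ satisfy (3.1) with $\alpha_k=\varepsilon_k\tau_k$, a contradiction. $\square$

We also need a fact from plane geometry.

**Lemma 4.3.** *Let $S\subset\mathbb R^2$ be closed, convex and not polyhedral. Then either $S$ has uncountably many extreme points, or there are distinct extreme points $p_0,p_1,\dots$ such that each $[p_k,p_{k+1}]$ is an edge of $S$ and*
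$$\nu_k(u)\ge c_k\|u-p_{k+1}\|\qquad\text{for } u\in\bigcup_{l>k}[p_l,p_{l+1}].\tag{4.2}$$
*Here $c_k>0$, and $\nu_k$ is the distance to the line through $p_k$ and $p_{k+1}$.*

*Proof.* The extreme points form an infinite closed subset $Z$ of the boundary curve of $S$. Suppose that $Z$ is countable. If it has no accumulation point, it contains infinitely many consecutive points. Otherwise its accumulation points form a nonempty countable closed set, which has an isolated point $\omega$. On at least one side of $\omega$, the nearby points of $Z$ are consecutive and tend to $\omega$.

In both cases we get infinitely many consecutive edges. Their total turning angle is finite. After deleting finitely many edges it is less than $\pi/2$. Then, beyond $p_{k+1}$, the function $\nu_k$ increases along the polygonal line at a rate bounded away from zero. This gives (4.2). $\square$

*Proof of Theorem 4.1.* Take $A,O,\ell$ from Lemma 4.2. After a translation and the subtraction of $\ell$, we have $0\in O\cap A$ and $\varphi=0$ on $O\cap A$. Being weakly open, $O$ contains the common kernel of finitely many elements of $W$. So $\varphi$ vanishes on a closed subspace $M$ of finite codimension in $A$. For $v\in\Omega$ and $u\in M$,
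$$\varphi(v+u)\le\liminf_{t\downarrow0}\varphi\big((1-t)v+t(u/t)\big)\le\varphi(v).$$
Hence $\varphi$ is invariant under translations by $M$.

Write $A=F\oplus M$ with $\dim F=n<\infty$. The projection $\pi:A\to F$ is continuous, and $\varphi=\varphi\circ\pi$ on $A$. It therefore suffices to show that $\varphi|_F$ is polyhedral. By the Hahn–Banach theorem, each contact of $\varphi|_F$ extends to a contact of $\varphi$ with the same gap function on $F$. Thus we may assume $V=\mathbb R^n$ with $n\ge1$, and $\operatorname{int}\Omega\ne\emptyset$.

Setting (II) will use only Claims 1 and 3 below. Each chain constructed there either has bounded $(v_l)$, or has each $\lambda_k(v_l)$ growing at least linearly in $\|v_l\|$. So these chains are tame.

CLAIM 1. *Let $I$ be an open interval of a line, possibly unbounded, with an admissible contact at each of its points. Then $\varphi|_I$ consists of finitely many affine pieces.*

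Let $T$ be the set of points of $I$ near which $\varphi|_I$ is not affine. Suppose first that $T$ accumulates in $I$. Take a strictly monotone sequence in $T$ converging in $I$, and keep every second term. Write it as $v_i=a+t_id$ with $t_i$ increasing, and take admissible contacts $(v_i,w_i)$. The slopes $m_i=\langle w_i,d\rangle$ are bounded and strictly increasing. So Lemma 3.3 gives a chain.

If $T$ is infinite and does not accumulate in $I$, it contains consecutive points $p_0,p_1,\dots$. The gap function of a contact in $(p_k,p_{k+1})$ is positive and increasing beyond $p_{k+1}$. So Lemma 3.4 gives a chain. Therefore $T$ is finite.

CLAIM 2. *The set $\Omega$ is polyhedral.*

Only setting (I) needs proof. Let $p\in\operatorname{int}\Omega$ and let $v$ be a boundary point of $\Omega$. By Claim 1, $\varphi$ is affine on the part of $(p,v)$ near $v$. So $v\in\Omega$, and the directional derivative $\varphi'(v;p-v)$ is finite. By [17, Theorem 23.3], $\partial\varphi(v)\ne\emptyset$. Thus $\Omega$ is closed, and Claim 1 applies to every segment in $\Omega$.

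Suppose that $\Omega$ is not polyhedral. Then $n\ge2$. By Theorem 2.2, its intersection with some plane through $p$ is not polyhedral. Contacts of the restriction of $\varphi$ to this plane extend to contacts of $\varphi$ [17, Theorem 23.8]. So we may assume $n=2$ and apply Lemma 4.3 to $\Omega$.

*First case: $\Omega$ has uncountably many extreme points.* At each of them, $v$, choose $w(v)\in\partial\varphi(v)$ and a nonzero outer normal $y(v)$ of $\Omega$. The open ray $\{w(v)+sy(v)\mid s>0\}$ lies in $\partial\varphi(v)$. It meets one of the countably many lines on which a coordinate has a fixed rational value. Hence a single line $\bar w+\mathbb Re$ meets uncountably many of these rays, at points $\bar w+m(v)e$. Put $t(v)=\langle e,v\rangle$.

A line contains at most two extreme points, so at most two of these points $v$ share a value of $t$. The same holds for $m$. Indeed, the gap function of $(v,w(v)+sy(v))$ is at least $s\langle y(v),v-\cdot\rangle$, so it vanishes only on a supporting line of $\Omega$.

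We can therefore select a sequence of points along which $t$ and $m$ are both bounded and injective, and $t$ is monotone. By monotonicity of $\partial\varphi$, the sequence of values of $m$ is monotone in the same direction. After replacing $e$ by $-e$ if necessary, Lemma 3.3 gives a chain.

*Second case: there are consecutive edges satisfying (4.2).* Divide each edge into its finitely many maximal segments on which $\varphi$ is affine. Number all these segments consecutively. At an interior point $v$ of the $k$th segment, use the contact $(v,w+y)$, where $w\in\partial\varphi(v)$ and $y$ is the unit outer normal of the edge.

By maximality, its gap function is positive on the same edge beyond the $k$th segment. On later edges it is at least the distance to the line of the present edge. By (4.2) and lower semicontinuity, it has a positive infimum on the segments numbered $k+2$ or more. Lemma 3.4 gives a chain. This proves Claim 2.

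CLAIM 3. *The set $\operatorname{epi}\varphi$ is polyhedral.*

Otherwise, by Theorem 2.2, some plane through an interior point of $\operatorname{epi}\varphi$ cuts it in a nonpolyhedral set. By Claim 1 this plane is not vertical. So it is the graph of an affine function over a plane $L\subset\mathbb R^n$. After subtracting an affine function from $\varphi$, we find that
$$S=\{v\in L\mid\varphi(v)\le0\}$$
is not polyhedral, and that $\varphi(p)<0$ at some $p\in L\cap\operatorname{int}\Omega$. By Claim 2, all but finitely many extreme points of $S$ lie in $\operatorname{int}\Omega$. Also, $\varphi=0$ at every relative boundary point of $S$ in $\operatorname{int}\Omega$. Apply Lemma 4.3 to $S$.

*First case: $S$ has uncountably many extreme points.* For each such point $v\in\operatorname{int}\Omega$, Claim 1 gives a nondegenerate segment $[v,v']\subset[v,p]$ on which $\varphi$ is affine. As above, one line in $L$ meets uncountably many of the open segments $(v,v')$. By Claim 1, uncountably many of them meet a single nondegenerate interval $J\subset\operatorname{int}\Omega$ of that line on which $\varphi$ is affine.

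Take a contact at a relative interior point of $J$. Its gap function vanishes on $J$, hence at an interior point of each of these segments, hence at their endpoints $v$. Its minorant therefore vanishes at infinitely many extreme points of $S$, and so on all of $L$. This contradicts $\varphi(p)<0$.

*Second case: there are consecutive edges satisfying (4.2).* We may assume that they lie in $\operatorname{int}\Omega$, so that $\varphi=0$ on them. The minorant of any contact in $(p_k,p_{k+1})$ vanishes on that edge and is negative at $p$. On the later edges its gap function is therefore a positive multiple of $\nu_k$. By (4.2) and Lemma 3.4, there is a chain of admissible contacts. This contradiction completes the proof. $\square$

## 5 Finite Convergence of DCA Schemes

We first record that the finiteness argument of [8, 16] bounds the number of descent steps without any selection rule.

**Theorem 5.1.** *Suppose that $h$ (resp., $G$) is generalized polyhedral convex, and let $r$ be the number of nonempty values of $\partial h$ (resp., $\partial G^*$). Then every DCA sequence for $(G,h)$ has at most $2r$ descent steps.*

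*Proof.* Let $j<l$. If $\partial h(x^j)=\partial h(x^l)$, then
$$f(x^l)=\Phi(x^l,\xi^j)\ge\Phi(x^{j+1},\xi^j)\ge f(x^{j+1}).$$
If $\partial G^*(\xi^j)=\partial G^*(\xi^l)$, then
$$f(x^l)\ge\Phi(x^{l+1},\xi^l)=\Phi(x^{j+1},\xi^l)\ge f(x^{j+1}).$$
In either case no descent step lies strictly between $j$ and $l$. So each of the $r$ values occurs at no more than two descent steps. $\square$

Here is our main result.

**Theorem 5.2.** *Let $X$ be a Banach space and $\varphi\in\Gamma_0(X)$. The following are equivalent:*

*(a) $\varphi$ is generalized polyhedral convex.*

*(b) For every $G\in\Gamma_0(X)$, every DCA sequence for $(G,\varphi)$ converges finitely.*

*(c) For every $h\in\Gamma_0(X)$, every DCA sequence for $(\varphi,h)$ converges finitely.*

*Moreover, if (a) fails, then for every $\varepsilon>0$ there are $G,h\in\Gamma_0(X)$ with*
$$\varphi-\varepsilon\le h\le\varphi\le G\le\varphi+\varepsilon$$
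*such that each of the pairs $(G,\varphi)$ and $(\varphi,h)$ has a DCA sequence in which every step is a descent step.*

*Proof.* By Theorem 5.1, (a) implies (b) and (c). It remains to prove the last assertion. Suppose that (a) fails.

Apply Theorem 4.1 in setting (I) with $V=X$ to obtain a chain for $\varphi$. Let $G$ be the function $\psi$ of Lemma 3.2. Then $x^k=v_{k+1}$, $\xi^k=w_{k+1}$ is a DCA sequence for $(G,\varphi)$. Its objective values $\psi(v_{k+1})-\varphi(v_{k+1})$ decrease strictly.

The conjugate $\varphi^*$ is not generalized polyhedral convex either. Apply the same two results to $\varphi^*$ with $V=X^*$, and put $h=\psi^*$. From $\varphi^*\le\psi\le\varphi^*+\varepsilon$ we get $\varphi-\varepsilon\le h\le\varphi$. Put $x^k=w_k$ and $\xi^k=v_{k+1}$. Then $\xi^k\in\partial h(x^k)$ and $x^{k+1}\in\partial\varphi^*(\xi^k)$. The objective values $\varphi(w_k)-\psi^*(w_k)$ decrease strictly. $\square$

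The objectives in these counterexamples are nonnegative, so nontermination is not caused by unboundedness from below. Theorems 5.1 and 5.2 also give a uniform boundedness principle. On a Banach space, if a component makes every DCA sequence converge finitely, then one bound on the number of descent steps serves for all partners and all starting points.

Theorem 5.2 allows arbitrary subgradients. We now prescribe the rule for the given component, and return to a general locally convex space.

**Theorem 5.3.** *(a) Let $h\in\Gamma_0(X)$ have a generalized polyhedral convex domain, and let $H$ be a selection of $\partial h$ defined on all of $\operatorname{dom}h$. If $h$ is not generalized polyhedral convex, then there are $G\in\Gamma_0(X)$ with $G\ge h$, a selection $K$, and a starting point for which every step of DCA scheme 1 is a descent step.*

*(b) Let $G\in\Gamma_0(X)$ be such that $\operatorname{dom}G^*$ is generalized polyhedral convex, and let $K$ be a selection of $\partial G^*$ defined on all of $\operatorname{dom}G^*$. If $G$ is not generalized polyhedral convex, then there are $h\in\Gamma_0(X)$ with $h\le G$, a selection $H$, and a starting point with the same property.*

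*If $X$ is a separable normed space, one can also arrange that all the sets $\partial G^*(\xi^k)$ in (a), and all the sets $\partial h(x^k)$ in (b), are singletons.*

*Proof.* Repeat the two constructions in the preceding proof, using setting (II) for $h$ and for $G^*$, respectively. The chains consist of admissible contacts, so the sequences obey the prescribed selection. By (3.4), the $x^k$ are pairwise distinct, and so are the $\xi^k$. Hence the other selection can be defined to agree with the sequence.

If $X$ is a separable normed space, then in both cases $W$ contains a sequence $(z_i)$ separating the points of $V$. Use it in setting (II), and apply the second assertion of Lemma 3.2. $\square$

Part (a) applies to every continuous real-valued convex function $h$. Part (b) applies to $G=g+\delta_C$ whenever $C$ is weakly compact.

**Remark 5.4.** Theorem 5.2 does not extend to all locally convex spaces. In [5] a function in $\Gamma_0(X)$ with no subgradient at any point is constructed on a Fréchet space. It satisfies (b) and (c) vacuously and is not generalized polyhedral convex.

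**Example 5.5.** The assumption on the domain in Theorem 5.3 cannot be dropped. Let $X=\ell^2$, with unit vectors $e_n$, and put
$$\Omega=\Big\{x\ge0\ \Big|\ \sum_nx_n\le1\Big\},\qquad h(x)=\delta_\Omega(x)+\max\Big\{0,\ \sup_nx_n-\tfrac34\Big\}.$$
No affine minorant of $h$ is exact at two of the $e_n$, since $h$ vanishes at their midpoint. So $h$ is not even a finite maximum of affine functions on $\Omega$. Let $H(x)=e_n$ if $x_n>3/4$, and $H(x)=0$ if there is no such $n$.

Take any $G$ and $K$. Suppose that $(\xi^k,\xi^{k+1},\xi^{k+2})=(e_n,e_m,e_l)$ with $n\ne m\ne l$. Then $x^{k+1}_m-x^{k+1}_n>1/2$ and $x^{k+2}_m-x^{k+2}_n<1/4$. Hence
$$\langle\xi^{k+1}-\xi^k,\ x^{k+2}-x^{k+1}\rangle<0,$$
contrary to the monotonicity of $\partial G$. So any three consecutive $\xi^k$ include a zero or a repetition, and two of $\xi^0,\dots,\xi^5$ coincide. Every sequence of DCA scheme 1 with this $H$ is therefore eventually periodic.

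The converse has a quantitative form that does not involve the space.

**Theorem 5.6.** *Let $h:X\to\mathbb R$ be continuous and convex, and let $H$ be a selection of $\partial h$. Suppose that, for all $G$ and $K$, every sequence of DCA scheme 1 has at most $N$ descent steps. Then $h$ is the maximum of at most $2^{(N+1)(N+2)/2}$ continuous affine functions.*

*Proof.* By Theorem 5.3, $h=\max_{1\le j\le q}(\langle\eta_j,\cdot\rangle+\beta_j)$, where we take $q$ minimal. The function $h$ factors through a finite-dimensional quotient, and so will the partner below. Thus we may assume $X=\mathbb R^n$. The $q$ regions of affinity of $h$ are full-dimensional polyhedra. Joining two regions when they share a facet gives a connected graph.

Consider a path of distinct regions $R_0,\dots,R_m$, with affine pieces $\ell_k$ and gap functions $\lambda_k$. For $l\ge1$, pick $p_l$ in the relative interior of $R_{l-1}\cap R_l$. Then $\lambda_{l-1}(p_l)=0$, and $\lambda_k(p_l)>0$ for $l\ge k+2$. Choose $\alpha_0>\dots>\alpha_m>0$ below all these positive numbers. Take $v_0\in\operatorname{int}R_0$, and take $v_l\in\operatorname{int}R_l$ so close to $p_l$ that (3.1) holds for all indices up to $m$.

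Define $G$ by (3.3) with $\varphi=h$. As in Lemma 3.2, the points $v_0,\dots,v_m$ start a run of DCA scheme 1 for a suitable $K$. Here $f(v_0)=\alpha_0$ and $\alpha_{k+1}<f(v_{k+1})<\alpha_k$. The run continues indefinitely, because $G\ge h$ is polyhedral and so all subproblems are solvable. Hence $m\le N$.

The cone generated by the vectors $(\eta_j,-\beta_j,1)$ and $(0,1,0)$ is a cone over a polytope. Our graph is the graph of that polytope with one vertex deleted. By Theorem 2.3, deleting $s$ vertices from our graph leaves at most $2^{s+1}$ components.

Now take a depth-first search tree. Its depth is at most $N$. After the path from the root to a node is deleted, the children of that node lie in different components. So a node of depth $s-1$ has at most $2^{s+1}$ children. Therefore
$$q\le\sum_{t=0}^N2^{t(t+3)/2}\le2^{(N+1)(N+2)/2}.\qquad\square$$

**Example 5.7.** No polynomial bound holds in Theorem 5.6. On $\mathbb R^n$, let $h$ be the maximum of $0$, the $2n$ functions $\pm x_i-1$, and the $2^n$ *corner pieces*
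$$\ell_\sigma(x)=\frac1{2n}\Big(\langle\sigma,x\rangle-n+\frac14\Big),\qquad\sigma\in\{-1,1\}^n.$$
Only $\ell_\sigma$ is active at $x=\sigma$, so $h$ has at least $2^n$ pieces. Let $H(x)$ be the slope of a piece active at $x$.

Suppose that $\ell_\sigma$ is active at $x$, and put $r=\max\{0,\|x\|_\infty-1\}$. Then $2nr\le\langle\sigma,x\rangle-n+1/4$. This implies $r\le1/(4n)$ and $3/4\le\sigma_ix_i\le5/4$ for all $i$. Consequently,
$$\frac3{4n}\le h(x)-\ell_\tau(x)\le\frac54\qquad(\tau\ne\sigma).$$
Along a DCA sequence, let $\lambda_k$ be the gap function of $(x^k,\xi^k)$. Since $\Phi(x,\xi^k)=f(x)+\lambda_k(x)$, (2.1) and the inequality $\Phi(x^{j+1},\xi^j)\le\Phi(x^l,\xi^j)$ give
$$\sum_{k=j}^{l-1}\lambda_k(x^{k+1})\le\lambda_j(x^l)\qquad(j<l).$$
So at most $2n+1$ distinct corner pieces can be used consecutively. There are only $2n+1$ other pieces. Hence at most $(2n+1)(2n+3)$ slopes are used before one is repeated, and DCA scheme 1 has at most that many descent steps.

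So far the partner has been arbitrary. Our last result fixes both components and allows only elementary perturbations.

**Theorem 5.8.** *Let $G,h\in\Gamma_0(\mathbb R^n)$ be semialgebraic, with $h$ and $G^*$ real-valued. The following are equivalent:*

*(a) For all $\rho>0$ and $a,b\in\mathbb R^n$, the pair $\big(\rho G(\cdot-a),\ h+\langle b,\cdot\rangle\big)$ has selections for which every sequence of DCA scheme 1 is eventually periodic.*

*(b) There is a subspace $U\subset\mathbb R^n$ such that the gradients of $h$ lie in finitely many translates of $U$, and the gradients of $G^*$ lie in finitely many translates of $U^\perp$.*

*Proof.* Assume (b). It is preserved by the perturbations, so it suffices to treat $(G,h)$. Denote the translates of $U$ by $Y_j$ and those of $U^\perp$ by $X_i$. Every subdifferential of a real-valued convex function contains a limit of gradients [17, Theorem 25.6]. So we can choose $K$ with values in $\bigcup_iX_i$. Let $H(x)$ be the least-norm element of the first nonempty set $\partial h(x)\cap Y_j$.

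When this set is nonempty, it is the set of minimizers of $h^*-\langle\cdot,x\rangle$ on $Y_j$. As $x$ varies in $X_i$, this function changes on $Y_j$ only by a constant. Hence $H$ takes finitely many values on $\bigcup_iX_i$, and (a) follows.

Conversely, each of $h$ and $G^*$ is of class $C^2$ on a dense open set with finitely many connected components [2]. Let $U$ be spanned by the ranges of the Hessians of $h$ on its set. On each component, $\nabla h$ stays in one translate of $U$. Gradients of a convex function are continuous where they exist, so these translates contain all gradients of $h$. If the Hessians of $G^*$ on its set all have their ranges in $U^\perp$, the same argument gives (b).

Otherwise there are points $\bar x,\bar\xi$ in these open sets with $P:=\nabla^2G^*(\bar\xi)\nabla^2h(\bar x)\ne0$. A nonzero product of two positive semidefinite matrices has positive trace, so $P$ is not nilpotent. Choose
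$$\rho>\|P\|,\qquad b=\rho\bar\xi-\nabla h(\bar x),\qquad a=\bar x-\nabla G^*(\bar\xi).$$
Near $\bar x$, whatever the selections, DCA iterates the $C^1$ map
$$T(x)=a+\nabla G^*\big((\nabla h(x)+b)/\rho\big).$$
This map fixes $\bar x$ and is a contraction near it, with derivative $M=P/\rho$ at $\bar x$.

Split $\mathbb R^n=E_1\oplus E_0$ into invariant subspaces, with $M$ invertible on $E_1\ne\{0\}$ and nilpotent on $E_0$. Choose norms and $\mu>0$ such that $|Mz_1|\ge2\mu|z_1|$ on $E_1$ and $|Mz_0|\le\mu|z_0|$ on $E_0$. If $z=z_1+z_0$ is small and $|z_0|\le|z_1|$, then $z'=T(\bar x+z)-\bar x$ satisfies
$$|z_0'|\le\tfrac32\mu|z_1|\le|z_1'|.$$
Start from $x^0=T(\bar x+z)$ with a small nonzero $z\in E_1$. The sequence tends to $\bar x$ without reaching it, so it is not eventually periodic. Thus (a) fails. $\square$

**Example 5.9.** In Theorem 5.8, $U=\{0\}$ means that $h$ is polyhedral, and $U=\mathbb R^n$ means that $G$ is. Intermediate cases occur. For
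$$G(x)=x_1^2+\delta_{[-1,1]}(x_2),\qquad h(x)=\max\{x_1+2x_2^2,\ -x_1\},$$
condition (b) holds with $U=\{0\}\times\mathbb R$, although neither component is polyhedral.

## 6 Conclusions

On a Banach space, generalized polyhedral convexity is necessary and sufficient for one DC component to guarantee finite convergence of all DCA sequences. Under the domain assumptions of Theorem 5.3, the necessity persists on every locally convex space and for every prescribed subgradient rule.

Two questions are left open. One is to describe the functions with arbitrary domains that admit some finitely convergent rule; Example 5.5 shows that this class is larger. The other is the best bound in Theorem 5.6, which lies between $2^{c\sqrt N}$, for some $c>0$ and large $N$, and $2^{(N+1)(N+2)/2}$.
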